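# Conditional Probability Tree Sampling: Churn Analysis and Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to draw one of $n$ labels from a conditional probability tree with a fixed random seed, so that the label rarely changes as the tree is trained. A training step of size $\tau$ need only change the label with probability $\tau$. Walking down the tree multiplies this probability by about $\log n$, and a $k$-way tree by about $\log_k n$. We prove that the best multiplier attainable with $k\log n$ regressor evaluations is $1+\Theta(\log n/\log^2 k)$, for all $k$ from 2 up to a fixed power of $n$. Thus the walk is optimal in logarithmic time, the $k$-way tree is suboptimal for large $k$, and a constant multiplier costs $2^{\Theta(\sqrt{\log n})}$ evaluations.

## 1 Introduction

This paper asks how to draw a label from a conditional probability tree that is still being trained, without the label changing much more often than it has to. In the tree of Beygelzimer, Langford, Lifshits, Sorkin and Strehl [4], the $n$ labels are leaves, and a regressor at each internal node estimates the probability of going right. Suppose the tree picks an advertisement, using a hash of the user's identity as its random seed. The user then sees a consistent choice although nothing about them is stored. Every training example, however, may alter that choice. Following [12], we call this *churn*.

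Some churn is forced. If an example shifts a fraction $\tau$ of the probability to a rare label, then about a fraction $\tau$ of the seeds must switch to that label. One can avoid all other switches by evaluating the entire tree, which defeats its purpose. Walking from root to leaf takes logarithmic time, but pays for the same example again at every level.

For probability *estimates*, [4] trades computation for robustness by passing to a $k$-way tree. We ask for the best such tradeoff for the *label drawn*.

### 1.1 Main Results

The *churn multiplier* of a sampler is the worst ratio between the probability that its label changes and the step size $\tau$. The table compares the standard methods with our bounds.

| Method | Evaluations | Churn multiplier |
|---|---|---|
| Walk down the tree | $\log n$ | $\Theta(\log n)$ |
| Walk down a $k$-way tree | $(k-1)\log_k n$ | $\Theta(\log_k n)$ |
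| Evaluate every regressor | $n-1$ | $1$ |
| Percolation sampler (Section 3) | $k\log n$ | $1+O(\log n/\log^2 k)$ |
| Every sampler (Section 4) | $k\log n$ | $1+\Omega(\log n/\log^2 k)$ |

The last two rows match even in the excess over 1. A $k$-way tree needs $n^{\Omega(1)}$ evaluations for a constant multiplier, whereas $2^{\Theta(\sqrt{\log n})}$ are necessary and sufficient. Our sampler is exact. The lower bound allows adaptive evaluation of arbitrary nodes and unlimited computation.

The obstruction is not confined to infinitesimal steps. We also show that a sampler using $q\ge\log n$ evaluations suffers churn $\Omega(\delta\log(1/\delta)/\log q)$ under some change of total variation at most $\delta$, whenever $n^{-1/\log q}\le\delta\le1/2$.

### 1.2 Prior Work

Sampling from nearby distributions with a shared seed is known as correlated sampling. If the distributions can be read in full, the disagreement probability can be kept below twice their total variation distance [9], and the factor 2 is optimal [3]. The exponential race of Section 3.1 attains it. That race is used in weighted consistent hashing [14] and, one token at a time, in language model decoding [6].

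Storage systems place data by hashing down a weighted tree [7, 15]. Weil et al. [15] observe that data movement can then exceed the minimum by a factor of the height. Bun et al. [5] give cryptographic hardness for correlated sampling from distributions described by circuits, where conditional probabilities are unavailable. Price et al. [13] use conditional probability queries for a different task, estimating total variation distance. We know of no published determination of the churn multiplier in terms of the number of such queries.

Our algorithm borrows three devices. Randomly shifted rounding of log weights appears in [8]. The weighted count of leaves in a tree percolation comes from [10]. Planting an exact sample to remove bias is the idea behind size-biased trees [11] and conditional particle filters [1].

### 1.3 Outline

Section 2 defines the problem and states the main theorem. Section 3 gives the sampler and its analysis. Section 4 proves the lower bounds.

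## 2 Problem Setting

Fix the observation $x$ and drop it from the notation. The $n=2^d$ labels are the leaves of a complete binary tree, and $\log$ means $\log_2$. We identify a node with the set of labels below it. When the tree represents the distribution $P$, the regressor at $v$ returns $P(\text{right child of }v)/P(v)$, or 0 if $P(v)=0$.

A *sampler* is a measurable algorithm that receives a random seed, adaptively evaluates regressors of its choice, and outputs a label $A(P)$ with distribution exactly $P$. It has *cost* $q$ if, for every $P$, the expected number of evaluations is at most $q$. It keeps no record of earlier draws or training examples. Entries of the seed are read on demand, like the values of a random hash function. Whenever two runs are compared, they share the seed.

Let $e_y$ be the point mass at $y$. The *update* of $P$ toward $y$ with step $\tau$ is
$$Q=(1-\tau)P+\tau e_y. \tag{1}$$
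It moves the regressors on the path to $y$. If the regressors are empirical frequencies, then (1) with $\tau=1/t$ is exactly the effect of the $t$-th training example.

**Definition 1.** *The* churn multiplier *of $A$ is the least $S$ such that*
$$\Pr[A(P)\ne A(Q)]\le S\tau \tag{2}$$
*for every update (1) with $\tau\le1/2$. Its infimum over samplers of cost $q$ is $S^*(n,q)$.*

**Theorem 2.** *There is an absolute constant $c>0$ such that, for $2d\le q\le n^c$,*
$$S^*(n,q)=1+\Theta\!\left(\frac{d}{\log^2(q/d)}\right).$$

The two directions are Corollary 6 and Theorem 11. Other training rules, such as gradient descent, are covered by the next claim. Write $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$.

**Claim 3.** *A sampler with churn multiplier $S$ satisfies $\Pr[A(P)\ne A(Q)]\le2S\,\mathrm{TV}(P,Q)$ for all distributions $P$ and $Q$.*

*Proof.* Raise the coordinates of $P$ to those of $\max(P,Q)$, one at a time. After normalization, an increase of $g\le1$ is an update with step at most $g/(1+g)\le\min(g,1/2)$. The increases sum to $\mathrm{TV}(P,Q)$. Do the same starting from $Q$, and take a union bound. □

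For a fixed balance parameter, the trees built online in [4] have all their leaves at depth $\Theta(\log n)$. Such a tree contains a complete tree of depth $\Theta(\log n)$ and can be padded to another. Theorem 2 therefore applies to it with different constants.

## 3 Sampling with Low Churn

This section first analyzes the standard samplers, which we need as components, and then improves on them.

### 3.1 Races and Walks

A *race* gives each label $z$ an independent unit exponential $X_z$ and outputs the label minimizing $X_z/P(z)$. The winner has distribution $P$. An update rescales the probabilities of all labels other than $y$ by a common factor and favors $y$. So the winner can only change to $y$, which happens with probability $Q(y)-P(y)\le\tau$.

**Lemma 4.** *Cut the tree into horizontal layers. In each layer, run a sampler with an independent seed, starting from the node chosen in the previous layer. If the sampler of layer $i$ satisfies (2) with $S_i$ for all $\tau\le1$, then the combined sampler satisfies (2) with $\sum_iS_i$.*

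*Proof.* The two runs can first separate in layer $i$ only if both start it at the ancestor $v$ of $y$. This has probability at most $Q(v)$. The distribution $Q(\cdot\mid v)$ is an update of $P(\cdot\mid v)$ with step $\tau/Q(v)$. Layer $i$ thus contributes at most $S_i\tau$. □

Racing at each node of a $k$-way tree gives a multiplier of at most $\log_kn$. For uniform $P$ and $\tau\to0$, the same calculation gives exactly $\frac{k-1}{k}\log_kn$. We call the case $k=2$ the *walk*. It has cost $d$ and multiplier at most $d$.

### 3.2 The Percolation Sampler

A $k$-way tree reduces the number of levels that react to an update, but each level still reacts in full. Can the levels also be made less sensitive?

We round node probabilities to powers of $k$, which makes a level about $\log k$ times less likely to react. The rounded values of the children no longer sum to that of their parent. So instead of choosing one child, we keep each child independently, and we correct for the rounding at the leaves.

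Fix $1\le b\le d$, and let $k=2^b$ and $m=\lceil d/b\rceil$. *Level* $j$ consists of the nodes at depth $\min(jb,d)$. From now on, nodes, children and ancestors refer to this $k$-way tree, and $z_j$ is the ancestor of label $z$ at level $j$. The *block* of $v$ is the set of at most $k-1$ regressors that divide $P(v)$ among its children.

For $\theta\in[0,1)$, define
$$\lambda_P(v)=k^{-\lfloor\log_k(1/P(v))+\theta\rfloor},$$
with $\lambda_P(v)=0$ when $P(v)=0$. We omit the subscript when it is clear. The function $\lambda$ equals 1 at the root, does not increase down any path, and satisfies
$$k^{-\theta}P(v)\le\lambda(v)\le k^{1-\theta}P(v). \tag{3}$$

Let $N=8mkd^2+1$. The seed has the following independent parts:

- a uniform offset $\theta\in[0,1)$ and a uniform index $I\in\{1,\dots,N\}$;
- a seed for the walk;
- a uniform $\xi_{i,u}\in[0,1)$ and a unit exponential $X_{i,z}$, for each $i\le N$, node $u$ and label $z$.

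---

**Algorithm 1**: Percolation Sampling (tree for $P$, arity $k$)

---

1. Draw a label $\sigma$ by the walk.
2. **foreach** copy $i=1,\dots,N$, start with the root reached. At each reached internal node $v$, evaluate its block. A child $u$ is reached if its edge is *open*, meaning that
   - $\xi_{i,u}<\lambda(u)/\lambda(v)$, or
   - $i=I$ and $u$ is on the path to $\sigma$.
3. Call $(i,z)$ a *candidate* if label $z$ is reached in copy $i$. Give it weight $w(z)=P(z)/\lambda(z)$.
4. **return** the label of the candidate minimizing $X_{i,z}/w(z)$.

---

**Theorem 5.** *Algorithm 1 is a sampler with cost at most $9k^3d^4$ and churn multiplier at most $1+43d/b^2$.*

The proof is in Section 3.2.1. Combining the theorem with Lemma 4 covers every budget.

**Corollary 6.** *For $2d\le q\le n$, we have $S^*(n,q)\le1+O(d/\log^2(q/d))$.*

*Proof.* Let $r=q/d$. If $r$ is below a suitable constant, use the walk. Otherwise put $b=\lfloor\frac14\log r\rfloor$, so that $9k^3b^8\le r$. If $d\le b^2$, apply Theorem 5.

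If $d>b^2$, cut the tree into $\lceil d/b^2\rceil$ layers of height at most $b^2$. Use Algorithm 1 in each, or a race in a layer of height less than $b$. Each layer has cost at most $r$ and satisfies (2) with $S=44$, trivially so when $\tau>1/2$. The total cost is at most $dr=q$, and Lemma 4 gives multiplier $44\lceil d/b^2\rceil$. □

#### 3.2.1 Analysis of the Percolation Sampler

The planted label $\sigma$ makes the output exact. It is itself unstable, so we must also show that its copy seldom wins.

**Claim 7.** *For every fixed $\theta$, the output has distribution $P$.*

*Proof.* Let $\nu$ be the distribution of the set of open edges, in all copies, when nothing is planted. Under $\nu$ the edges are independent, and $(i,z)$ is a candidate with probability $\lambda(z)$. Planting $z$ in copy $i$ is the same as conditioning on this event. Hence, for any edge set $H$,
$$\Pr[\text{open edges}=H,\ I=i,\ \sigma=z]=\frac{\nu(H)}{N}\,w(z)\,\mathbf 1[(i,z)\text{ is a candidate in }H].$$
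Given $H$, the pair $(I,\sigma)$ is therefore a candidate chosen in proportion to its weight. So is the winner of step 4. The output thus has the same distribution as $\sigma$. □

**Claim 8.** *Given $\theta$, $I$ and the seed of the walk, the winner lies in copy $I$ with probability at most $1/d^2$.*

*Proof.* Let $Z_i$ be the total weight of the candidates in copy $i$. A label $z$ whose last common ancestor with $\sigma$ is $\sigma_j$ is reached in copy $I$ with probability $\lambda(z)/\lambda(\sigma_j)$. By (3),
$$\mathbf EZ_I\le\sum_{j=0}^m\frac{P(\sigma_j)}{\lambda(\sigma_j)}\le1+mk.$$
For $i\ne I$ we have $\mathbf EZ_i=1$. The same calculation gives
$$\mathbf EZ_i^2=\sum_zP(z)\,\mathbf E[Z_i\mid z\text{ is reached in copy }i]\le1+mk.$$
By Chebyshev's inequality, $\sum_{i\ne I}Z_i<(N-1)/2$ has probability at most $4mk/(N-1)$. Copy $I$ therefore wins with probability
$$\mathbf E\frac{Z_I}{\sum_iZ_i}\le\frac{4mk+2(1+mk)}{N-1}\le\frac1{d^2}.$$
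□

**Lemma 9.** *For every update (1),*
$$\Pr[A(P)\ne A(Q)]\le Q(y)-P(y)+\frac{4\tau}{d}+2\sum_v\bigl(P(v)+Q(v)\bigr)\Pr[\lambda_P(v)\ne\lambda_Q(v)].$$

*Proof.* Call a label *stable* if $\lambda_P=\lambda_Q$ along its whole path. Let $B$ be the event that, in at least one of the two runs, either the output is not stable, or the winner lies in copy $I$ while the two planted labels differ. The planted labels differ with probability at most $d\tau$. Claims 7 and 8 give
$$\Pr[B]\le\sum_v\bigl(P(v)+Q(v)\bigr)\Pr[\lambda_P(v)\ne\lambda_Q(v)]+\frac{2\tau}{d}.$$

Outside $B$, both winners are candidates in both runs, with unchanged values of $\lambda$. Suppose $A(P)=z$ and $A(Q)=z'\ne z$. The two candidates have exchanged order, so $Q(z')/P(z')>Q(z)/P(z)$. This forces $z'=y$.

It follows that $\Pr[A(P)\ne A(Q)]\le\Pr[B]+\Pr[A(Q)=y\ne A(P)]$. It also follows that the event $A(P)=y\ne A(Q)$ is contained in $B$. Since both outputs are exact,
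$$\Pr[A(Q)=y\ne A(P)]=Q(y)-P(y)+\Pr[A(P)=y\ne A(Q)]\le Q(y)-P(y)+\Pr[B].$$
□

*Proof of Theorem 5.* Exactness is Claim 7. By (3), a copy other than $I$ reaches at most $k$ nodes per level in expectation. Copy $I$ reaches at most $(j+1)k$ nodes at level $j$ in expectation, at most $k$ for each possible last common ancestor with $\sigma$. The cost is thus at most $m(N-1+m)k^2\le9k^3d^4$.

For the churn, fix $\tau\le1/2$ and divide the segment from $P$ to $Q$ into $M$ equal pieces. A piece from $P'$ to $P''$ is an update toward $y$ with step at most $2\tau/M$. At each level it satisfies $\sum_v|P'(v)-P''(v)|\le2\tau/M$.

In every piece but the first, $P'(v)$ and $P''(v)$ are within a factor of 2. When they are positive, their roundings differ with probability at most $|\log_k(P'(v)/P''(v))|$. Hence
$$\bigl(P'(v)+P''(v)\bigr)\Pr[\lambda_{P'}(v)\ne\lambda_{P''}(v)]\le\frac{3\,|P'(v)-P''(v)|}{\ln k}.$$
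In the first piece the ratio may exceed 2, but then the left side is at most $3|P'(v)-P''(v)|$. That piece contributes $O(m/M)$.

Apply Lemma 9 to each piece and let $M\to\infty$. The terms $P''(y)-P'(y)$ sum to at most $\tau$, so
$$\Pr[A(P)\ne A(Q)]\le\tau\left(1+\frac8d+\frac{12m}{\ln k}\right)\le\tau\left(1+\frac{43d}{b^2}\right),$$
using $b\le d$ and $m\le2d/b$. □

## 4 Lower Bounds

A sampler of cost $q$ looks at only about $q$ nodes of any level. Suppose it outputs $z$, and we shrink the probability of an ancestor of $z$ by a factor much larger than $q$ while holding $P(z)$ fixed. On a suitable random tree, the sampler will usually no longer look at that ancestor, and so it loses $z$. The shrinking takes $O(\log q)$ halvings, so each halving costs $\Omega(1/\log q)$. There is room for this at about $\log n/\log q$ levels. The main work is to show that a single update pays at all of them.

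### 4.1 The Random Tree Construction

Let $b\ge4$ be even, $k=2^b$, $K=\sqrt k$, and $m\le d/b$. We use the first $m$ levels of the $k$-way tree. The mass of each level-$m$ node is placed on its leftmost leaf, so we may regard these nodes as the labels.

Give each non-root node $u$ an independent value $U_u$, uniform on $[1,K]$. The probability of $u$ given its parent is proportional to $1/U_u$. That is, it equals
$$\pi(u)=\frac1{1+R_uU_u},\qquad R_u=\sum_{u'\text{ a sibling of }u}\frac1{U_{u'}},$$
where the sum excludes $u$. Note that $R_u\ge1$ and $\pi(u)\le1/K$. Write $P_U$ for the resulting distribution and $A(U)$ for $A(P_U)$. The block of a node depends only on the values of its children.

**Claim 10.** *Draw $U$ and then $z\sim P_U$. Condition on $z$ and on all values off its path. For each $j\ge1$, the variable $\ln(1/\pi(z_j))$ is uniform on its range, an interval of length at least $\ln(K/2)$. Moreover, $\ln U_{z_j}$ has density at most $2/\ln K$.*

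*Proof.* The values on the path have joint density proportional to $\prod_j(1+R_{z_j}U_{z_j})^{-1}$. Fix $j$ and drop the subscripts. Then $\ln(1+RU)$ is uniform on $[\ln(1+R),\ln(1+RK)]$, and $(1+RK)/(1+R)\ge K/2$. The density of $\ln U$ on $[0,\ln K]$ is proportional to $RU/(1+RU)$, which lies in $[1/2,1]$. □

### 4.2 Analysis of Single-Label Updates

**Theorem 11.** *There is an absolute constant $c>0$ such that, for $2d\le q\le n^c$, every sampler of cost $q$ has churn multiplier $S\ge1+\Omega(d/\log^2(q/d))$.*

For a label $z$ and $1\le j<m$, let $\Phi^{z,j}_s$ change the two values $U_{z_j}$ and $U_{z_{j+1}}$ so that $\pi(z_j)$ is multiplied by $e^{-s}$ and $\pi(z_{j+1})$ by $e^s$. This leaves $P_U(z)$ fixed. The two values undergo affine maps of slopes $e^s$ and $e^{-s}$, so $\Phi^{z,j}_s$ is a volume-preserving flow.

Put $L=\frac14\ln(K/2)$. Let $D_{z,j}$ be the set of $U$ whose values remain in $[1,K]$ for $0\le s\le L$. The *loss at level $j$* is
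$$\ell_j=\sum_z\Pr\left[U\in D_{z,j},\ A(U)=z,\ A(\Phi^{z,j}_LU)\ne z\right],$$
where the probability is over $U$ and the seed. Let $q_j$ be the expected number of evaluations that the run on $U$ makes in blocks of level-$j$ nodes. Then $\sum_jq_j\le q$.

*Proof of Theorem 11.* We use Lemmas 12 and 13 below. Take $b=2\lceil C\log(q/d)\rceil$ for a large constant $C$, and $m=\lfloor d/b\rfloor$. If $c$ is small enough, then $m\ge4$, and hence $m-2\ge d/(3b)$.

At least half of the levels $2\le j<m$ have $q_j\le2q/(m-2)\le6bq/d$. Since $e^L=2^{(b-2)/8}$ and $C$ is large, Lemma 12 gives $\ell_j\ge1/4$ at these levels. By Lemma 13,
$$S-1\ge\frac{m-2}{48L}-\frac1K\ge\frac{d}{20b^2}.$$
The last step uses $L\le b/11$ and $1/K\le1/(10b)\le d/(40b^2)$. □

**Lemma 12.** $\ell_j\ge\frac12-(1+q_j)e^{-L}$.

*Proof.* By exactness and Claim 10,
$$\sum_z\Pr[U\in D_{z,j},\ A(U)=z]\ge1-\frac{2L}{\ln(K/2)}=\frac12.$$
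It remains to bound the probability that $z$ is retained.

Say that a run *touches* a level-$j$ node $v$ if it evaluates a regressor in the block of $v$ or outputs a label in $v$. Whether this happens does not depend on the values of the children of $v$, since those cannot affect the run before it reads that block. In expectation, at most $1+q_j$ nodes of the level are touched.

Let $\Psi_v$ change only $U_v$, multiplying $\pi(v)$ by $e^{-L}$. For $z\in v$, the points $\Phi_L^{z,j}U$ and $\Psi_vU$ differ only at a child of $v$. Consider the events
$$U\in D_{z,j},\qquad A(U)=z=A(\Phi^{z,j}_LU),$$
for $z\in v$. They are disjoint. Each implies that $\Psi_vU$ has values in $[1,K]$ and that the run on $\Psi_vU$ touches $v$. The map $\Psi_v$ is injective with Jacobian $e^L$. The total probability of these events is therefore at most
$$e^{-L}\Pr[\text{the run on }U\text{ touches }v].$$
Summing over $v$ finishes the proof. □

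**Lemma 13.** $\sum_{j=2}^{m-1}\ell_j\le6L\,(S-1+1/K)$.

*Proof.* Assume $S$ is finite. We smooth the sampler so that the flows can be decomposed into single-label updates.

For a positive vector $p$ indexed by labels, let $f_z(p)=\mathbf 1[A(p/\|p\|_1)=z]$. For each seed, let $F_z$ be the convolution of $f_z$ with a smooth probability density supported in the $\ell_1$ ball of radius $\epsilon$. All the distributions $P_U$ lie in a compact subset of the positive orthant. Below, $p$ is one of them, and $o(1)$ tends to zero with $\epsilon$, uniformly in $p$.

Adding $g$ to one coordinate of a vector of total mass at least $1-\epsilon$ is an update with step at most $g/(1-\epsilon)$. Changing one coordinate at a time gives
$$\mathbf E|F_z(p)-f_z(p)|=o(1). \tag{4}$$
Define $G_{yz}(p)=\mathbf E|\partial F_z(p)/\partial p_y|$, with the expectation over the seed. A change of output changes exactly two of the $f_z$. Applying Fatou's lemma to difference quotients gives, for every $y$,
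$$\sum_zG_{yz}(p)\le2S+o(1).$$

Part of this sum is forced by exactness. The function $\mathbf EF_z$ is the smoothing of $p_z/\|p\|_1$, so
$$G_{yz}(p)\ge\bigl|\mathbf 1[y=z]-p_z\bigr|-o(1).$$
The level-1 ancestor $y_1$ has probability at most $1/K$. Hence the term $z=y$ and the terms $z\notin y_1$ together contribute at least $2-2/K-o(1)$. This leaves
$$\sum_{z\in y_1,\ z\ne y}G_{yz}(p)\le2(S-1+1/K)+o(1). \tag{5}$$

Let $h^{z,j}_y(U)$ be the derivative of $P_U(y)$ along the flow $\Phi^{z,j}$. Direct differentiation gives
$$\frac{h^{z,j}_y(U)}{P_U(y)}=\begin{cases}\pi(z_j)/(1-\pi(z_j))&\text{if }y\in z_{j-1}\setminus z_j,\\-1/(1-\pi(z_{j+1}))&\text{if }y\in z_j\setminus z_{j+1},\\0&\text{otherwise.}\end{cases}$$
A given pair $(y,z)$ occurs at most once in each of the first two cases as $j$ varies. Since $\pi\le1/2$,
$$\sum_{j=2}^{m-1}|h^{z,j}_y(U)|\le3P_U(y)\,\mathbf 1[z\in y_1,\ z\ne y]. \tag{6}$$

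In the definition of $\ell_j$, replace $f_z$ by $F_z$ using (4), and integrate along the flow. For each $s\le L$, the flow maps $D_{z,j}$ into the range of $U$ and preserves volume. Therefore
$$\begin{aligned}\ell_j&\le\sum_z\mathbf E\Bigl[\mathbf 1[U\in D_{z,j}]\,\bigl|F_z(P_U)-F_z(P_{\Phi_L^{z,j}U})\bigr|\Bigr]+o(1)\\&\le L\,\mathbf E_U\sum_{y,z}|h_y^{z,j}(U)|\,G_{yz}(P_U)+o(1).\end{aligned}$$
Sum over $j$, apply (6) and then (5), and let $\epsilon\to0$. □

### 4.3 Changes of a Fixed Size

Theorem 11 uses arbitrarily small steps. We now allow a whole batch of training, and ask for stability at one distance only.

**Theorem 14.** *Let $A$ have cost $q\ge\max(d,2)$, and let $0<\delta\le1/2$. If $\Pr[A(P)\ne A(Q)]\le\beta$ whenever $\mathrm{TV}(P,Q)\le\delta$, then*
$$\beta=\Omega\left(\frac{\delta}{\log q}\,\min\left\{\log\frac1\delta,\ \frac d{\log q}\right\}\right).$$

Use Section 4.1 with $K$ the least power of 2 exceeding $(4q+4)^{16}$, and with
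$$m=\min\{\lfloor d/b\rfloor,\ \lfloor\log(1/\delta)\rfloor\}.$$
If $m\le1$, the theorem follows from the trivial bound $\beta\ge\delta$, so assume $m\ge2$. Put $\alpha_1=\delta$ and $\alpha_j=2^{j-2}\delta$ for $j\ge2$. Then
$$\alpha_1+\dots+\alpha_j=\alpha_{j+1}\le1/2\qquad(1\le j\le m). \tag{7}$$

We perturb $U$ so that the log likelihood ratio plays double or nothing down the tree. Independently mark each level-$j$ node $+$ with probability $1/(1+e^{\alpha_j})$, and $-$ otherwise. Set $g_u=e^{\pm\alpha_j}$ accordingly, so that $\mathbf Eg_u=1$. The root is *active*, and so is every child of an active node that is marked $+$. For each child $u$ of an active node, let $U'_u=U_u/g_u$. If this would leave $[1,K]$, the move is *blocked* and $U'_u=U_u$. All other values are unchanged.

The move is Barker's rule [2], and it preserves the uniform distribution. Indeed, at any point, arrivals by $+$ moves and blocked $-$ moves together supply a fraction $e^{\alpha_j}/(1+e^{\alpha_j})$ of the uniform density. The other two cases supply the rest. Whether a node is offered a move depends only on the marks of its proper ancestors. Induction from the bottom level upward shows that the coordinates of $U'$ are again independent and uniform.

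*Proof of Theorem 14.* Subdividing the segment between any two distributions gives
$$\Pr[A(P)\ne A(Q)]\le\beta\,(1+\mathrm{TV}(P,Q)/\delta).$$
By Claim 15 below, $\Pr[A(U)\ne A(U')]=O(\beta)$. By Claim 16, this probability is $\Omega(m\delta/\log q)$. □

**Claim 15.** $\mathbf E\|P_U-P_{U'}\|_1=O(\delta)$.

*Proof.* Let $r(v)=e^{\alpha_{j+1}}$ for an active node $v$ at level $j\ge1$, and let $r(v)=1$ for an inactive node. Define
$$\Delta_j=\sum_{v\text{ at level }j}|P_{U'}(v)-r(v)P_U(v)|.$$
At level 1 all the ratios involved are $e^{O(\delta)}$, so $\Delta_1=O(\delta)$.

For $j\ge2$, a child $u$ of an active level-$(j-1)$ node $v$ has $r(u)=r(v)g_u$. Nothing moves below an inactive node. Writing $\pi'$ for the new conditional probabilities and using $r\le2$, we get
$$\Delta_j\le\Delta_{j-1}+2\sum_{v\text{ active at level }j-1}P_U(v)\sum_{u\text{ child of }v}|\pi'(u)-\pi(u)g_u|.$$
The vector $\pi'$ is the normalization of $(\pi(u)U_u/U'_u)_u$, and $|g_u-1|\le2\alpha_j$. So the inner sum is at most
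$$\Bigl|1-\sum_u\pi(u)g_u\Bigr|+4\alpha_j\sum_{u\text{ blocked}}\pi(u).$$

The first term has expectation at most $2\alpha_j/\sqrt K$, because the $g_u$ are independent with mean 1 and $\sum_u\pi(u)^2\le1/K$. A blocked node has $\ln U_u$ within $\alpha_j$ of an endpoint. By Claim 10, such nodes have expected total probability at most $4\alpha_j/\ln K$. Finally, $v$ is active with probability at most $2^{1-j}=\delta/(2\alpha_j)$, independently of $U$ and of the marks of its children. Thus
$$\mathbf E\Delta_j\le\mathbf E\Delta_{j-1}+\delta\left(\frac2{\sqrt K}+\frac{16\alpha_j}{\ln K}\right).$$
Using $m\le\sqrt K$ and (7), we obtain $\mathbf E\Delta_m=O(\delta)$. The claim follows because
$$\mathbf E\sum_zP_U(z)(r(z)-1)\le2^{-m}\cdot2\alpha_{m+1}=\delta.$$
□

**Claim 16.** $\Pr[A(U)\ne A(U')]\ge(m-1)\delta/(2e\ln K)$.

*Proof.* For $1\le j<m$, a *$(z,j)$-step* is the perturbation conditioned on $z_1,\dots,z_j$ being marked $+$ and $z_{j+1}$ being marked $-$. By (7), this pattern has probability at least $2^{-j-1}/e$. Call the step *free* if none of these $j+1$ moves is blocked. Define
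$$a_j=\sum_z\Pr[\text{the step is free and }A(U)=z\ne A(U')],$$
where in the term for $z$ the point $U'$ is obtained by a $(z,j)$-step. The patterns for different $j$ are incompatible, so the unconditioned perturbation satisfies
$$\Pr[A(U)\ne A(U')]\ge\sum_{j=1}^{m-1}\frac{a_j}{e\,2^{j+1}}. \tag{8}$$

Put $L'=\frac1{16}\ln K$, and choose an integer $t$ with $L'\le t\alpha_{j+1}\le2L'$. For each $z$, apply $t$ independent $(z,j)$-steps to obtain $U^0=U,U^1,\dots,U^t$. Let $\mathcal F_z$ be the event that all of them are free.

By (7), a free step preserves volume in the $j+1$ conditioned coordinates. It preserves the uniform distribution of the other coordinates, independently of those. So on the event that the first $i$ steps are free, the distribution of $U^i$ is dominated by that of $U$. A union bound over the steps gives
$$\sum_z\Pr[\mathcal F_z,\ A(U^0)=z\ne A(U^t)]\le ta_j. \tag{9}$$
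The logarithms of the conditioned coordinates travel a total distance of $2t\alpha_{j+1}\le4L'$. By Claim 10,
$$\sum_z\Pr[\mathcal F_z,\ A(U^0)=z]\ge1-\frac{8L'}{\ln K}=\frac12. \tag{10}$$

To bound the probability that $z$ is retained, fix a level-$j$ node $v$. Write $U=(O,W)$, where $W$ lists the values strictly below $v$. Let $B_v$ be the event that the run on $U^0$ evaluates a regressor at or below $v$, or outputs a label in $v$. This event depends only on $O^0$ and the seed, and $\sum_v\Pr[B_v]\le q+1$.

The joint distribution of $(O^0,O^t)$ is the same for all $z\in v$, and $W$ evolves independently of it. On $\mathcal F_z$, the value $U_{z_{j+1}}$ is stretched by a factor of at least $e^{L'}$, while the other coordinates of $W$ stay independent and uniform. So, with $\widetilde W$ a fresh uniform vector,
$$\begin{aligned}\sum_{z\in v}\Pr[\mathcal F_z,\ A(U^0)=z=A(U^t)]&\le e^{-L'}\sum_{z\in v}\Pr[B_v,\ A(O^t,\widetilde W)=z]\\&\le e^{-L'}\Pr[B_v].\end{aligned}$$
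The sum over $v$ is at most $(q+1)e^{-L'}\le1/4$. Together with (9) and (10), this gives
$$a_j\ge\frac1{4t}\ge\frac{\alpha_{j+1}}{8L'}=\frac{2^j\delta}{\ln K}.$$
Substituting in (8) proves the claim. □

For $d^2\le q\le n$ and $\delta\le n^{-1/\log q}$, Theorem 14 and the bound $\beta\ge\delta$ match Corollary 6 and Claim 3 up to a constant factor. We claim no matching upper bound for larger $\delta$. The theorem also limits what an additive error can buy. For constant $S$, a sampler of cost $q\ge d$ with $\Pr[A(P)\ne A(Q)]\le S\,\mathrm{TV}(P,Q)+\epsilon$ must have $q\ge\min\{1/\epsilon,\,2^{\sqrt{\log n}}\}^{\Omega(1)}$.
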